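\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\T}{\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Layer-Dependent Attention Can Prevent Consensus:\\ The Exact Token Threshold at a Repeated Top Eigenvalue\\ in Causal Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
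\maketitle

\begin{abstract}
When the top eigenvalue of the value matrix is positive and repeated, causally masked tokens are expected to merge into one cluster whatever the queries and keys are. We show that this law fails, at every multiplicity $m\ge2$, once queries and keys may change from layer to layer. For an open set of value matrices with this multiplicity, accumulating at the identity, we construct smooth bounded scores under which, from an open set of initializations, the first $m$ tokens merge while token $m+1$ stays near their antipode forever. The threshold is exact: for these value matrices, all bounded score schedules give almost-sure consensus if and only if there are at most $m$ tokens. The result also covers symmetric value matrices for which every constant score matrix is known to give consensus. The construction uses the exponentially small disagreement left among the first tokens. We prove that softmax attention can evaluate a small multiple of any polynomial of this disagreement in bounded time, to any prescribed order, and we feed the amplified result back. In the opposite direction, consensus holds at every sequence length when the multiplicity is large compared with the scores and the trace deficit of the value matrix. This gives a new regime of the single-cluster conjecture of Karagodin, Polyanskiy and Rigollet. Their conjecture for general constant scores is not settled here.
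\end{abstract}

\section{Introduction}\label{sec:intro}

Repeated self-attention tends to erase the differences between tokens \citep{dong}. In the particle description of this effect, tokens move on a sphere, depth is time, and the loss of diversity appears as clustering \citep{geshkovski}. For causal attention, \citet{kpr} proposed that the final configuration depends only on the value matrix $V$, and that queries and keys do not matter.

\citet{yi} refuted this proposal for a simple top eigenvalue, and found strong support for it when the top eigenvalue has multiplicity $m\ge2$. In that case all equilibria other than consensus are unstable, and a token whose predecessors agree exactly is captured at an exponential rate. Consensus from almost every initialization follows if there are at most $m$ tokens, or if the top eigenspace has codimension one. The capture estimate uses only a lower bound on the attention weights. It therefore suggests a law that should survive when each layer has its own queries and keys, as in ordinary transformers. We study that law:
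\emph{does a repeated top eigenvalue force consensus under every bounded choice of layer-dependent scores?}

\paragraph{Large scores: one token more than the multiplicity is enough.} The predecessors of a token never agree exactly. Their disagreement decays exponentially, but $m$ predecessors span all $m-1$ directions along which the next token can escape. Attention can measure this disagreement, amplify the measurement, and use it to cancel the escape.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{The exact threshold} (Theorem~\ref{thm:main}). Suppose that $V$ is invertible and that its top eigenvalue is followed by a simple non-real pair. Then some smooth bounded schedule of scores keeps token $m+1$ near the antipode of the first $m$ tokens, from an open set of initializations. Hence all schedules give consensus if and only if $n\le m$. This holds for every $m\ge2$ and every $d\ge m+2$, and $V$ can be arbitrarily close to the identity.
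\item \textbf{Layer dependence changes the answer} (Theorem~\ref{thm:main}, case (R)). The same conclusion holds for $V=\diag(1,\dots,1,\mu)$ with $\mu\le-8m^2$. For these matrices every \emph{constant} score matrix gives consensus at every length \citep[Thm.~6.5]{yi}.
\item \textbf{Attention evaluates polynomials} (Proposition~\ref{prop:read}). In bounded time and with bounded scores, the last token can load any small polynomial of the residual disagreement into one of its coordinates. All unwanted terms cancel exactly up to any prescribed degree.
\end{itemize}

\paragraph{Small scores: multiplicity protects consensus.} A trap must compress volume in all escape directions at once, and this has a price.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{Consensus at every length} (Theorem~\ref{thm:volume}). Let $\lambda$ be the top eigenvalue and $A(t)$ the score matrix. Almost every initialization reaches consensus if $2\tr(\lambda I-V)+3\norm V\sup_t\norm{A(t)}<(m-1)\lambda$. For $V=\lambda I$ any bounded schedule will do.
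\end{itemize}

\paragraph{Relation to the single-cluster conjecture.} Conjecture~2 of \citet{kpr} asserts consensus for a repeated top eigenvalue and constant scores. Theorem~\ref{thm:main} disproves its extension to layer-dependent scores, and Theorem~\ref{thm:volume} proves the conjecture and the extension in a new regime. Any proof of the full conjecture must use more about the scores than their boundedness and smoothness in depth.

\paragraph{Organization.} Section~\ref{sec:setting} fixes the model. Section~\ref{sec:main} states the main theorem and prepares coordinates, Section~\ref{sec:read} builds the two components of the schedule, and Section~\ref{sec:schedule} assembles them. Section~\ref{sec:volume} proves the consensus theorem, and Section~\ref{sec:discussion} covers limitations and earlier work.

\section{Setting and two tools}\label{sec:setting}

A \emph{schedule} is a bounded piecewise continuous family of real $d\times d$ score matrices $A(t)=Q(t)^\T K(t)$, with the temperature absorbed. Put $\norm A_\infty=\sup_t\norm{A(t)}$. Tokens $x_1,\dots,x_n\in\Sph^{d-1}$ evolve by
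\begin{equation}\tag{CSA}\label{eq:csa}
\dot x_i=h_i-\alpha_ix_i,\quad h_i=\sum_{j\le i}p_{ij}Vx_j,\quad \alpha_i=\ip{x_i}{h_i},\quad
p_{ij}=\frac{e^{x_i^\T A(t)x_j}}{\sum_{k\le i}e^{x_i^\T A(t)x_k}} .
\end{equation}
The weights satisfy $p_{ij}\ge e^{-2\norm A_\infty}/i$. The value matrix is constant and satisfies the hypothesis of the single-cluster conjecture:
\begin{equation}\tag{H}\label{eq:H}
V=\lambda I_L\oplus B\text{ on }L\oplus L^\perp,\quad m=\dim L\ge2,\quad\lambda>0,\quad \ip{By}{y}<\lambda\norm y^2\ \ (0\ne y\in L^\perp).
\end{equation}
Write $\Pp_L$ for the orthogonal projection onto $L$. Outside a null set of initializations we can define $\xi=\Pp_Lx_1(0)/\norm{\Pp_Lx_1(0)}$. We say that \emph{consensus holds} if $x_i(t)\to\xi$ for all $i$ and almost every initialization.

Decompose $x_i=c_i\xi+v_i+y_i$ with $v_i\in W=L\cap\xi^\perp$ and $y_i\in L^\perp$. Then
\begin{equation}\label{eq:comp}
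\dot c_i=\lambda\sum_{j\le i}p_{ij}c_j-\alpha_ic_i,\qquad
\dot v_i=\lambda\sum_{j\le i}p_{ij}v_j-\alpha_iv_i,\qquad
\dot y_i=\sum_{j\le i}p_{ij}By_j-\alpha_iy_i .
\end{equation}
In particular $v_1\equiv0$ and $y_1/c_1$ evolves by $e^{t(B-\lambda I)}$, so $x_1\to\xi$. The next two lemmas adapt arguments of \citet[Sec.~6 and App.~B]{yi} to schedules.

\begin{lemma}[Two alternatives]\label{lem:alt}
Fix trajectories of $x_1,\dots,x_{i-1}$ that converge to $\xi$, with $v_j=O(e^{-\rho t})$ for all $0<\rho<\lambda/2$. There are $t_*,c_*>0$ such that every trajectory of $x_i$ satisfies one of the following.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $x_i\to\xi$, and $v_i=O(e^{-\rho t})$ for all such $\rho$.
\item $c_i\le-c_*$ and $\norm{v_i}\le C_\rho e^{-\rho t}$ for all $t\ge t_*$, with $C_\rho$ independent of the trajectory.
\end{enumerate}
\end{lemma}

\begin{proof}
After some time $t_*$, the forcing $H=\lambda\sum_{j<i}p_{ij}c_j$ is at least a constant $H_0>0$. Choose $c_*$ so that $\dot c_i\ge H_0/2$ whenever $\abs{c_i}\le c_*$. Then either $c_i\le-c_*$ for all $t\ge t_*$, or eventually $c_i\ge c_*$. In both cases \eqref{eq:comp} gives
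\begin{equation}\label{eq:ratio}
\frac d{dt}\frac{v_i}{c_i}=-\frac H{c_i}\frac{v_i}{c_i}+\frac\lambda{c_i}\sum_{j<i}p_{ij}v_j,\qquad
\frac d{dt}\frac{y_i}{c_i}=\Big(p_{ii}(B-\lambda I)-\frac H{c_i}\Big)\frac{y_i}{c_i}+o(1).
\end{equation}
If $c_i>0$, both ratios tend to zero. Then $x_i\to\xi$, so $p_{ij}\to1/i$ and $H/c_i\to\lambda(1-1/i)\ge\lambda/2$, which gives the rate in (a). If $c_i<0$, the first equation expands at rate at least $H_0$. Its solution is bounded, so integrating from $+\infty$ gives (b).
\end{proof}

\begin{lemma}[At most $m$ tokens]\label{lem:few}
If $n\le m$, consensus holds for every schedule.
\end{lemma}

\begin{proof}
Argue by induction on $i\le m$. For almost every initialization, some $e\in L$ is orthogonal to $x_1(0),\dots,x_{i-1}(0)$ but not to $x_i(0)$. Then $e\in W$, and by \eqref{eq:comp} we have $\ip e{v_j}\equiv0$ for $j<i$, while $\ip e{v_i}$ never vanishes. In case (b), \eqref{eq:ratio} would make $\ip e{v_i}/c_i$ unbounded. So (a) holds.
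\end{proof}

\section{A schedule can keep a token out of the cluster}\label{sec:main}

\begin{theorem}[Exact token threshold]\label{thm:main}
Assume \eqref{eq:H} and one of the following conditions.
\begin{itemize}[leftmargin=3em,itemsep=1pt]
\item[(C)] $B$ is invertible, and its eigenvalues of largest real part are one simple pair $\mu\pm\mathrm i\omega$ with $\omega>0$.
\item[(R)] $\dim L^\perp=1$ and $B=\mu\le-8m^2\lambda$.
\end{itemize}
For every $\eps_0>0$ there are a $C^\infty$ schedule, bounded together with each of its derivatives, and a nonempty open set of initializations of $m+1$ tokens on which
\[
x_1(t),\dots,x_m(t)\to\xi,\qquad \limsup_{t\to\infty}\norm{x_{m+1}(t)+\xi}\le\eps_0 .
\]
Consequently, consensus of $n$ tokens holds for every schedule if and only if $n\le m$.
\end{theorem}

The last sentence follows from the first, from Lemma~\ref{lem:few}, and from the fact that later tokens do not affect earlier ones. For $d\ge m+2$, condition (C) defines an open set of blocks $B$ with $\lambda I$ in its closure. It holds with probability tending to one for large blocks with independent real Gaussian entries \citep{rider,cipolloni}.

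The proof occupies this section and the next two. We rescale time so that $\lambda=1$, and take $n=m+1$.

\paragraph{Coordinates.} Write $L^\perp=\Pi\oplus\Pi'$, where $\Pi$ is the invariant plane of $\mu\pm\mathrm i\omega$ and $\Pi'$ is its invariant complement. In case (R), $\Pi=L^\perp$ and $\Pi'=0$. Parametrize the last token by
\[
x_n=u\,(-\xi-v+R+S),\qquad v\in W,\ R\in\Pi,\ S\in\Pi',\qquad u=(1+\norm v^2+\norm{R+S}^2)^{-1/2}.
\]
Put $q=p_{nn}$, $\kappa=(1-q)/u$ and $Y=R+S$. By \eqref{eq:comp},
\begin{equation}\label{eq:last}
\dot v=\frac1u\sum_{j\le m}p_{nj}(c_jv-v_j),\qquad
\dot Y=q(B-I)Y+\frac1u\sum_{j\le m}p_{nj}(c_jY+By_j).
\end{equation}
We call the first $m$ tokens the \emph{prefix}. Near consensus, its weights are close to $p_{ij}=1/i$. This averaging matrix is diagonalized by the substitution
\[
v_i=\sum_{j\le i}\binom{i-1}{j-1}f_j,\qquad y_i=\sum_{j\le i}\binom{i-1}{j-1}g_j\qquad(f_1=0),
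\]
because $\frac1i\sum_{k\le i}\binom{k-1}{j-1}=\frac1j\binom{i-1}{j-1}$. Set $\rho_j=1-1/j$ and $s_j=\binom mj/m>0$. The prefix means are then $\bar v=\sum s_jf_j$ and $\bar y=\sum s_jg_j$.

We use only score matrices in the linear space
\[
\mathcal A=\{(aI_L+J)\oplus C:\ a\in\R,\ J^\T=-J,\ C\text{ any operator on }L^\perp\}.
\]
This choice removes the unknown direction $\xi$ from the equations. Indeed, with $\Omega(v)=v\xi^\T-\xi v^\T$, we have for $v,v'\in W$
\[
\ip v{v'}=-\tfrac12\tr\Omega(v)\Omega(v'),\qquad \xi^\T Jv=\tfrac12\tr J\Omega(v),\qquad v^\T Jv'=\tr J\Omega(v)\Omega(v').
\]
Collect the small variables in
\[
z=\big(\Omega(v),\Omega(f_2),\dots,\Omega(f_m),\ S,\ g_1,\dots,g_m\big).
\]
The identities above express the scores and all scalar coefficients in \eqref{eq:comp} and \eqref{eq:last} through $(R,z)$. Letting the first $m$ entries of $z$ range over all skew matrices, we obtain a smooth system for $(R,z)$ near $z=0$. It does not involve $\xi$, it leaves $\{z=0\}$ invariant, and the true trajectories solve it.

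In case (R) we omit the $g_j$ from $z$ and set them to zero in this system. They will decay so fast that Section~\ref{sec:schedule} can treat them as an error term.

\paragraph{The reference orbit.} On $\{z=0\}$ we have $\dot R=q(B-I)R+\kappa R$. Thus
\begin{equation}\label{eq:core}
R(t)=e^{\sigma}e^{\tau(B-I)}R(0),\qquad \tau=\int_0^tq,\quad\sigma=\int_0^t\kappa,\qquad \dot\tau+u\dot\sigma=1 .
\end{equation}
The choice $q=1/(1+(1-\mu)u)\in(0,1)$ gives $\kappa=(1-\mu)q$ and $R=e^{\tau(B-\mu I)}R(0)$. We fix such an orbit with $0<\norm R\le\eps_0/2$ and mark its quantities by a star. It is real analytic. In case (R) it is constant, and we put $T=1$. In case (C) it has period
\[
T=\int_0^{2\pi/\omega}\big(1+(1-\mu)u\big)\,d\tau .
\]
This period changes continuously and strictly monotonically when $R(0)$ is scaled, so we may assume that $\omega T/2\pi$ is irrational. Let $\bar q$ be the mean of $q_*$, and put $r=R-R_*$.

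\paragraph{The unstable coordinates.} When $f_2,\dots,f_m$ form a basis of $W$, write $v=\sum_{j=2}^mw_jf_j$. The equations for $v$ and the $f_j$ have scalar coefficients. For bounded scores, $p_{nj}=(1-q)/m+O(\norm z)$, and $p_{ij}=1/i+O(\norm z)$ for $i\le m$. Hence
\begin{equation}\label{eq:w}
\dot f_j=-\rho_jf_j+\sum_kO(\norm z)f_k,\qquad
\dot w_j=(\kappa+\rho_j)w_j-\kappa s_j+O\big(\norm z(1+\norm w)\big).
\end{equation}
The error terms are scalars, and their bounds do not depend on how degenerate the basis is. If we drop them, then
\begin{equation}\label{eq:wsolve}
\frac d{dt}\Big(e^{-\sigma-\rho_jt}(w_j-s_j)\Big)=\rho_js_j\,e^{-\sigma-\rho_jt}.
\end{equation}
Along the reference orbit this equation has a unique $T$-periodic solution $w_*$. Over one period, $w-w_*$ is multiplied by $e^{\Gamma T}$, where $\Gamma=\diag\big((1-\mu)\bar q+\rho_j\big)_{j=2}^m$ has distinct positive entries. This is the instability that the schedule has to defeat.

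\paragraph{What the scores can do to first order.} Let $\varphi(x)=1/(1+e^{-x})$. On $\{z=0\}$,
\[
q=\varphi(D-\log m),\qquad D=a(u^2+u)+y^\T Cy,\qquad y=uR,\quad u=(1-\norm y^2)^{1/2}.
\]
The value and gradient of $D$ at a point $y\neq0$ can be prescribed freely. Indeed, symmetric matrices $C$ give all pairs with $\ip{\nabla D}y=2D$, and $u^2+u$ violates this relation.

Call a schedule in $\mathcal A$ \emph{level} if $q=q_*(t)$ at $(r,z)=(0,0)$. For every level schedule, the linearized equation for $z$ is the same:
\begin{equation}\label{eq:linz}
\dot v=\kappa_*(v-\bar v),\quad\dot f_j=-\rho_jf_j,\quad\dot g_j=(B/j-I)g_j,\quad \dot S=q_*(B-\mu I)S+\kappa_*(B\bar y)_{\Pi'} .
\end{equation}
The schedule enters the linearized equation for $r$ only through the first-order variation $\tilde q$ of $q$. We can act on $\tilde q$ in three ways.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \emph{Feedback.} Any smooth time-dependent linear dependence of $\tilde q$ on $r$ is realized by a level schedule, through the gradient of $D$.
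\item \emph{Offsets.} A change of size $O(\eps)$ in the value of $D$ adds $\eps$ times any given smooth function of time to $\tilde q$.
\item \emph{Probes.} Without changing $D$ on $\{z=0\}$, we can add to $\tilde q$ any smooth time-dependent linear function of the \emph{output}
\[
\big(\Omega(v-\bar v),\ S,\ \bar y\bmod\R R_*(t)\big).
\]
The three entries are read, respectively, by $J$, by $C=eR_*^\T$ with $e\perp\Pi$, and by $C=R_*e^\T-eR_*^\T$ with $e\perp R_*$.
\end{itemize}

\begin{lemma}[Steering and observing]\label{lem:lin}
Let $I$ be a compact time interval of positive length.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Linearize \eqref{eq:core} at the reference orbit, with zero variations at the start of $I$. Smooth inputs $\tilde q$ can give arbitrary values simultaneously to the variations $\tilde\tau,\tilde\sigma$ at the end of $I$ and to the integrals $\int_Ie^{-\sigma_*-\rho_jt}\tilde\sigma\,dt$, $2\le j\le m$.
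\item A solution of \eqref{eq:linz} whose output vanishes on $I$ is zero.
\item In the linearization of any smooth level schedule, probes and offsets supported in $I$ can add an arbitrary affine function of $z(0)$ to a given nonzero linear functional of $r$ at the end of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:core}, $u$ is a function of $(\tau,\sigma)$, and $\partial_\tau u=u^3\ip R{(I-B)R}>0$ by \eqref{eq:H}. Put $\nu=q_*\partial_\tau u>0$ and $F=\tilde\tau+u_*\tilde\sigma$. Linearizing $\dot\tau+u\dot\sigma=1$ gives
\[
\dot F=\dot u_*\tilde\sigma-\kappa_*(\tilde\tau\,\partial_\tau u+\tilde\sigma\,\partial_\sigma u)=\nu\big(\tilde\sigma-(1-\mu)\tilde\tau\big).
\]
So the linearized trajectories are parametrized by an arbitrary function $F$:
\begin{equation}\label{eq:flat}
\tilde\tau=q_*(F-u_*\dot F/\nu),\qquad\tilde\sigma=\kappa_*F+q_*\dot F/\nu,\qquad\tilde q=\dot{\tilde\tau}.
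\end{equation}
The end values are therefore free. It remains to show that functions $F$ supported inside $I$ give arbitrary integrals. Otherwise, some nonzero combination $G$ of the functions $e^{-\sigma_*-\rho_jt}$ satisfies $\frac d{dt}(q_*G/\nu)=\kappa_*G$ on $I$, and hence on $\R$ by analyticity. Then $\abs{q_*G/\nu}$ is nondecreasing and tends to zero as $t\to\infty$, a contradiction.

(b) By analyticity the output vanishes at all times. Thus $S=0$ and $v=\bar v$. It follows that $\dot v=0$, so $\sum_js_je^{-\rho_jt}f_j(0)$ is constant. This forces $f_j=0$ and $v=0$.

In case (C), the vector $\sum_js_je^{tB/j}g_j(0)$ is also parallel to $R_*(t)$. Project it onto a generalized eigenspace in $\Pi'$, with eigenvalue $\beta\ne0$. The exponents $\beta/j$ are distinct, so these components of the $g_j$ vanish. Now identify $\Pi$ with $\mathbb C$ so that $B$ acts as $\mu+\mathrm i\omega$ and $R_*(0)$ is real. Then $\operatorname{Im}\sum_js_jg_j(0)e^{(\mu+\mathrm i\omega)kT/j}=0$ for all $k\in\mathbb N$. The $2m$ numbers $e^{(\mu\pm\mathrm i\omega)T/j}$ are distinct because $\omega T/2\pi$ is irrational. So $g_j=0$.

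(c) By (a), the response of the functional to an impulse in $\tilde q$ is nonzero on some subinterval of $I$. Offsets therefore give all constants. The linear forms of $z(0)$ given by probes make up a vector space. A vector annihilated by all of them has zero output on that subinterval, so it is zero by (b).
\end{proof}

\section{Attention can evaluate and amplify polynomials}\label{sec:read}

Fix an integer $N\ge1$. The first component of the schedule amplifies one coordinate of $r$ and then returns $r$ to zero. In doing so it displaces $w$.

\begin{lemma}[The pulse]\label{lem:pulse}
For every sufficiently large $\Lambda$ there is a smooth level schedule $A_\sharp$ on $\R$, equal to a $T$-periodic schedule $A_+$ for $t\le0$ and to a $T$-periodic schedule $A_-$ for $t\ge T$, with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The linearized equation for $r$ on $\{z=0\}$ has Floquet exponents $\Lambda,-\Lambda$ under $A_+$ and $-\Lambda,-2\Lambda$ under $A_-$. In case (R), only the first exponent of each pair is present.
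\item Let $r_\sharp$ be the linearized solution under $A_\sharp$ that continues a nonzero growing Floquet solution of $A_+$, and let $\kappa_\sharp$ be the associated variation of $\kappa$. Both are $O(e^{-\Lambda\abs t})$, and
\[
b_j:=\int_\R e^{-\sigma_*-\rho_jt}(w_{*j}-s_j)\,\kappa_\sharp\,dt\ne0\qquad(2\le j\le m).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Use \eqref{eq:flat}. In case (C), $(F,\dot F)$ are linear coordinates for $r$, so feedback can impose any linear second-order equation on $F$. Take $\ddot F=\Lambda^2F$ for $A_+$ and $\ddot F=-3\Lambda\dot F-2\Lambda^2F$ for $A_-$. In case (R), $r$ is a constant multiple of $\dot F$, and we take $\ddot F=\pm\Lambda\dot F$. Interpolate smoothly on $[0,T]$.

Since $r_\sharp$ never vanishes, any small smooth perturbation of its function $F$ supported in $(0,T)$ is realized by changing the feedback there. By \eqref{eq:wsolve} and integration by parts, this changes $b_j$ by $-\rho_js_j\int e^{-\sigma_*-\rho_jt}\tilde\sigma\,dt$. Lemma~\ref{lem:lin}(a) lets us make all $b_j$ nonzero.
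\end{proof}

We need nonlinear versions of the Floquet coordinates. They come from the pseudo-stable manifold theorem \citep[\S5]{hps}, in the following form. Suppose a smooth local diffeomorphism fixes $0$, and the spectrum of its derivative splits into a part of modulus at most $\varrho$, where $\varrho\ge1$, and a part of modulus greater than $\varrho^{N+1}$. Then there is a locally invariant $C^{N+1}$ manifold tangent to the first part.

Let $\Phi_\pm$ be the period maps of $A_\pm$ in the variables $(r,z)$. As \eqref{eq:linz} does not depend on $\Lambda$, the theorem applies to $\Phi_+$ and to $\Phi_-^{-1}$ for large $\Lambda$. Let $(r^u,r^s)$ be the eigencoordinates of $r$ for $A_+$, with $r_\sharp(0)=(1,0)$; in case (R) there is no $r^s$. The two manifolds are the zero sets of $C^{N+1}$ functions
\[
U_+=r^u-H_+(r^s,z),\qquad U_-=r-H_-(z),\qquad H_\pm(0)=0 .
\]
Invariance and the mean value theorem give
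\begin{equation}\label{eq:U}
U_+\circ\Phi_+=\big(e^{\Lambda T}+O(\norm r+\norm z)\big)U_+,\qquad
U_-\circ\Phi_-=\big(M_-+O(\norm r+\norm z)\big)U_-,
\end{equation}
where $M_-$ has spectral radius $e^{-\Lambda T}$. Thus $A_-$ erases $U_-$ and $A_+$ amplifies $U_+$.

The second component passes from $A_-$ to $A_+$ and decides what is amplified. Let $\mathcal P_N$ be the space of polynomials in $z$ of degree at most $N$ without constant term.

\begin{proposition}[Reading a polynomial]\label{prop:read}
For every $P$ in a neighbourhood of $0$ in $\mathcal P_N$ there is a smooth $A_P:[0,T]\to\mathcal A$, equal to $A_-$ near $0$ and to $A_+$ near $T$, with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The solution starting at $(r,z)=(0,0)$ satisfies $\norm r\le\eps_0/2$. It gives the $m+1$ quantities
\begin{equation}\label{eq:neutral}
\tau(T),\qquad\sigma(T),\qquad\int_0^Te^{-\sigma-\rho_jt}\,dt\quad(2\le j\le m)
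\end{equation}
the same values as the reference orbit does.
\item For small initial data $(r,z)$,
\[
U_+\big(r(T),z(T)\big)=P(z)+O\big(\norm{U_-(r,z)}+\norm z^{N+1}\big).
\]
\end{enumerate}
The error bound and each $C^k$ norm of $A_P$ are uniform in $P$.
\end{proposition}

By \eqref{eq:core} and \eqref{eq:wsolve}, part (a) says that at $(r,z)=(0,0)$ the reading has the same net effect on $R$ and $w$ as one period of the reference orbit.

\begin{proof}
Rescale $r=\eps\hat r$ and $z=\eps\hat z$, and start on $\{U_-=0\}$. To a control we associate two objects. Its \emph{jet} is the Taylor polynomial in $\mathcal P_N$ of $\hat z(0)\mapsto\eps^{-1}U_+(r(T),z(T))$, with the constant term dropped. Its \emph{defect} is $\eps^{-1}$ times the deviation of \eqref{eq:neutral} from the reference values, for $\hat z(0)=0$. It suffices to attain every small jet with zero defect, for one small $\eps$. The constant term then vanishes by \eqref{eq:core}, and (b) follows from Taylor's theorem and Lipschitz dependence on $r$.

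\emph{Step 1: two limiting regimes.} Under $A_+$ with added probes and offsets, the rescaled system converges to its linearization as $\eps\to0$. Here and below, convergence is locally uniform with all derivatives in $(\hat r,\hat z)$.

Fix a nonzero linear form $\pi$ on $\Pi$. A \emph{burst} of length $\ell\ge0$ at time $t$ replaces the schedule on $[t,t+\eps\ell]$. During the burst $J=0$, and along the reference orbit $D=\log m$ and the differential of $D$ with respect to $R$ is $\pi/\eps$. These matrices have the form $A_0(t)+A_1(t)/\eps$.

Score differences within the prefix are then $O(\norm z^2/\eps)=O(\eps)$. The self-score of the last token minus its score for token $j$ converges to $\log m+\pi(\hat r)$ plus a linear function of $\hat z$. Therefore
\[
q\to\varphi\big(\pi(\hat r)+\Xi_t(\hat z)\big),
\]
where $\Xi_t$ is smooth, vanishes at $0$, and depends continuously on $t$. Measure time in units of $\eps$. In the limit $\hat z$ is constant, and $\hat r$ moves with velocity
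\[
(q-q_*)\big((B-I)R_*-R_*/u_*\big).
\]
Hence, up to $O(\ell^2)$, a burst acts as an impulse in $\tilde q$ of size $\ell\,[\varphi(\pi(\hat r)+\Xi_t)-q_*]$. Using the flow of \eqref{eq:linz}, we regard $\Xi_t$ as a function of $\hat z(0)$.

\emph{Step 2: bursts span all jets.} Let $\Xi$ be smooth with $\Xi(0)=0$. We claim that the jets of $\varphi(\psi+\Xi)$, with $\psi$ affine, generate $\mathcal P_N$ as a convex cone. Otherwise some nonzero functional $\mathcal L$ is nonnegative on all of them. Let $k\ge1$ be the largest degree on which $\mathcal L$ is nonzero. Powers of linear forms span the homogeneous polynomials, so $\mathcal L(\psi_0^k)\ne0$ for some linear $\psi_0$. For $\psi=c+x\psi_0$, the value of $\mathcal L$ is a polynomial in $x$ whose highest possible term is
\[
\varphi^{(k)}(c)\,\mathcal L(\psi_0^k)\,x^k/k!\,.
\]
The function $\varphi^{(k)}$ is not identically zero. For odd $k$, the sign of $x$ can make this term negative. For even $k$, the function $\varphi^{(k)}$ is odd, so the sign of $c$ can. Letting $\abs x\to\infty$ gives a contradiction.

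Let $\chi(t)$ be the linear response of $U_+$ at time $T$ to a unit impulse in $\tilde q$ at time $t$, under $A_+$. By Lemma~\ref{lem:lin}(a), $\chi(t^\circ)\ne0$ for some $t^\circ\in(0,T)$. Choose finitely many affine functions $\psi_i$ such that the jets of $\varphi(\psi_i+\Xi_{t^\circ})$ positively span $\mathcal P_N$. This is an open condition. So for distinct times $t^1<t^2<\cdots$ close to $t^\circ$, the jets
\[
G_i=\text{jet of }\chi(t^i)\,\varphi(\psi_i+\Xi_{t^i})
\]
still positively span. In particular, some combination of them with strictly positive coefficients vanishes. Add a large multiple of these coefficients to a linear right inverse. This gives affine functions $\ell_i(G)\ge0$ with $\sum_i\ell_i(G)G_i=G$ on the unit ball of $\mathcal P_N$.

\emph{Step 3: a family of controls.} Start from $A_+$ without bursts. By Lemma~\ref{lem:lin}(c), we can place probes and offsets before each $t^i$, in succession, so that $\pi(\hat r(t^i))=\psi_i(\hat z(0))$ in the limit system. A further probe after the last $t^i$ cancels the jet, which is linear in this system.

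Take parameters $(G,e)$ in the unit ball of $\mathcal P_N\times\R^{m+1}$ and a small number $\gamma>0$. Insert a burst of length $\gamma\ell_i(G)$ at each $t^i$. The limiting jet becomes $\gamma G+O(\gamma^2)$. The limiting defect is a continuous function of $G$: the rescaled deviations of $\tau$ and $\sigma$ follow their linearized equations between bursts, and move with bounded velocities during bursts. By Lemma~\ref{lem:lin}(a), a final offset, continuous in $(G,e)$, changes the limiting defect to $\gamma e$. This offset does not affect the limiting jet.

\emph{Step 4: exact solvability.} Choose $\gamma$ small and then $\eps$ small. The continuous map
\[
(G,e)\mapsto\gamma^{-1}(\text{jet},\text{defect})
\]
is then within distance less than $1/2$ of the identity on the unit ball. Also $\norm r=O(\eps)<\eps_0/2$ along the solution in (a).

With $\eps$ fixed, mollify the controls, and join them to $A_-$ near $0$ and to $A_+$ near $T$. This change is uniformly small in $L^1$ and keeps the controls bounded, so both strict inequalities persist. By Brouwer's theorem, the image of the map contains the ball of radius $1/2$. The uniform bounds hold because the controls are uniformly bounded and the smoothing width is fixed.
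\end{proof}

\section{Assembling the schedule}\label{sec:schedule}

We now prove Theorem~\ref{thm:main}. The schedule consists of longer and longer cycles, each made of a reading and a pulse. One difficulty remains. The vector $w$ is a rational function of $z$, and its denominator depends on the initialization, which the schedule does not know. We remove this dependence by a feedback with only quadratic and cubic terms.

\paragraph{Constants and times.} Let $\mu'$ be the largest real part of an eigenvalue of $B$ on $\Pi'$. Put
\[
2\delta=\min\{\tfrac12,\ 1-\mu,\ \bar q(\mu-\mu')\},
\]
omitting the last entry if $\Pi'=0$. Fix $N$ with $(N+1)\delta\ge8m$. Next choose $\theta>0$ small, then $\Lambda\ge64m/\theta$ large enough for Section~\ref{sec:read}, and finally a large multiple $t_0$ of $T$.

Let $t_{k+1}$ and $T_k$ be the least multiples of $T$ with $t_{k+1}\ge(1+\theta)t_k$ and $\Lambda T_k\ge4mt_k$. Put
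\[
a_k=t_k-T_k-T,\qquad\eta_k=e^{-\delta t_k/2}.
\]
Then $a_{k+1}-a_k\le2\theta t_k$ and $a_{k+1}-t_k-T\ge\theta t_k/2$. With polynomials $P_k$ to be specified, set
\[
A(t)=A_{P_k}(t-a_k)\ \text{ on }[a_k,a_k+T],\qquad A(t)=A_\sharp(t-t_k)\ \text{ on }[a_k+T,a_{k+1}],
\]
and $A=A_-$ before $a_0$. This schedule is smooth, with bounds independent of $t_0$.

We write $\Ot(x)$ for a quantity bounded by $Ce^{C_0\theta t_k}x$. Here $C_0$ is independent of $\theta,\Lambda,t_0,k$, and $C$ is independent of $t_0,k$. For small $\theta$ and large $t_0$, such a factor is smaller than any fixed negative power of $\eta_k$.

\paragraph{Step 1: a model recursion.} Let $b=(b_2,\dots,b_m)$. We first stabilize the recursion
\begin{equation}\label{eq:model}
Z_{k+1}=e^{\Gamma(t_{k+1}-t_k)}\big(Z_k+b\,H_k(Z_k)\big),\qquad Z_k\in\R^{m-1}.
\end{equation}
The sequence $Z_k^*=-\sum_{l\ge k}\eta_le^{-\Gamma(t_l-t_k)}b$ solves it if $H_k(Z_k^*)=\eta_k$. In each coordinate the terms of this sum have the same sign, so $\norm{Z_k^*}$ is comparable to $\eta_k$.

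Let $\mathcal B_k$ be the square matrix with columns $e^{-\Gamma(t_l-t_k)}b$, $k\le l\le k+m-2$. Its determinant is $\prod_jb_j$ times a generalized Vandermonde determinant. By the rearrangement inequality, one term of the latter dominates once the gaps $t_{l+1}-t_l$ are large. Hence $\mathcal B_k^{-1}=\Ot(1)$.

Let $-\beta_k$ be the first row of $\mathcal B_k^{-1}$, and put $\Psi_k=e^{\Gamma(t_{k+1}-t_k)}(I+b\beta_k)$. This matrix kills the first column of $\mathcal B_k$ and sends each other column to the preceding column of $\mathcal B_{k+1}$. Therefore
\begin{equation}\label{eq:nil}
\Psi_k=\Ot(1),\qquad\Psi_{k+m-2}\cdots\Psi_k=0 .
\end{equation}
With $\psi=\ip Z{Z_k^*}/\norm{Z_k^*}^2$, define
\[
H_k(Z)=\eta_k(3\psi^2-2\psi^3)+\psi\,\beta_kZ+(\psi^3-2\psi^2)\,\beta_kZ_k^* .
\]
Then $H_k(Z_k^*)=\eta_k$ and $DH_k(Z_k^*)=\beta_k$. Moreover, $H_k=H_k^{(2)}+H_k^{(3)}$ is the sum of a quadratic and a cubic form, with coefficients $\Ot(\eta_k^{-1})$ and $\Ot(\eta_k^{-2})$. Consequently
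\begin{equation}\label{eq:Htaylor}
H_k(Z_k^*+E)=\eta_k+\beta_kE+\Ot(\eta_k^2)\qquad\text{for }\norm E\le\eta_k^{3/2}.
\end{equation}

\paragraph{Step 2: the polynomials.} Fix an orthonormal basis $e_1,\dots,e_m$ of $L$, and put
\[
\Delta=\det\big(e_i^\T\Omega(f_j)e_1\big)_{i,j=2}^m,\qquad\rho_\Sigma=\sum_{j=2}^m\rho_j\le m-1 .
\]
By Cramer's rule, $\Delta$ and each $\Delta w_j$ are homogeneous polynomials in $z$ of degree $m-1$. So are
\[
\Delta_k=e^{\rho_\Sigma a_k}\Delta\qquad\text{and the entries of}\qquad X_k=\Delta_k\,e^{\Gamma(t_k-a_k)}\big(w-w_*(0)\big).
\]
Define
\begin{equation}\label{eq:P}
P_k=e^{-\Lambda T_k}\Big(H_k^{(2)}(X_k)+\Delta_k\,H_k^{(3)}(X_k)\Big).
\end{equation}
Its degree is at most $4(m-1)\le N$. Its coefficients are $\Ot(e^{-4mt_k}e^{4(m-1)t_k}\eta_k^{-2})=\Ot(e^{-3t_k})$. So Proposition~\ref{prop:read} applies to every $P_k$. The schedule is now fully defined, without reference to any initialization.

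\paragraph{Step 3: the initial set.} At time $a_0$, take the prefix in a small neighbourhood of
\[
\xi=e_1,\qquad f_j=e^{-\rho_ja_0}e_j,\qquad g_j=0 .
\]
The linearized prefix equations have exponents with real part at most $-2\delta$, and the remainders are uniformly quadratic. So $f_j,g_j=O(e^{-\delta t})$ for $t\ge a_0$. The error coefficients in the equations for the $f_j$ depend only on the prefix. Liouville's formula then gives
\begin{equation}\label{eq:Delta}
\Delta(t)=\Delta_\infty e^{-\rho_\Sigma t}\big(1+O(e^{-\delta t})\big),
\end{equation}
where $\Delta_\infty\in[\frac12,2]$ is a continuous function of the prefix data.

In case (R), the $y_j$ solve a triangular linear system with diagonal entries $\mu/j-1+O(e^{-\delta t})$. Since $\mu\le-8m^2$, shrinking the neighbourhood gives $y_j=O(e^{-8mt})$. Having omitted them therefore costs an additive error $\Ot(e^{-8mt_k})$ in each period map of cycle $k$.

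Define
\[
Z_k=\Delta_\infty^2\,e^{\Gamma(t_k-a_k)}\big(w(a_k)-w_*(0)\big),\qquad E_k=Z_k-Z_k^* .
\]
At time $a_0$, require of the last token that $\norm S<e^{-\delta a_0}$, $\norm{E_0}<\eta_0^2$ and $\norm{U_-}<e^{-6mt_0}$. These conditions can be met by choosing $S$, $v$ and $R$ in turn. They define a nonempty open set of configurations, whose preimage at time $0$ is also open.

We prove by induction that
\begin{equation}\label{eq:ind}
\norm{U_-}\le e^{-6mt_k}\ \text{ at time }a_k,\qquad\norm{E_k}\le\eta_k^{3/2},
\end{equation}
and that $(r,z)$ stays small at all multiples of $T$.

As long as it does, $S=O(e^{-\delta t})$. Indeed, over each period the increments of $\tau$ and $\sigma$ are within $O(\norm r+\norm z)$ of their reference values. For readings this is Proposition~\ref{prop:read}(a). By \eqref{eq:last}, one period therefore multiplies $S$ by a matrix close to $e^{\bar qT(B-\mu I)}|_{\Pi'}$ and adds $O(e^{-\delta t})$.

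\paragraph{Step 4: one cycle.} Assume \eqref{eq:ind}. Then $w(a_k)$ is bounded, so $z(a_k)$ and $r(a_k)$ are $\Ot(\eta_k^2)$. Put
\[
\zeta=H_k(Z_k)/\Delta_\infty^2=\Ot(\eta_k).
\]

\emph{Reading.} By \eqref{eq:Delta}, at time $a_k$ we have $\Delta_k=\Delta_\infty$ and $X_k=Z_k/\Delta_\infty$, up to a common factor $1+\Ot(\eta_k^2)$. Both terms in \eqref{eq:P} thus carry the same power $\Delta_\infty^{-2}$. Since $\norm z^{N+1}=\Ot(e^{-8mt_k})$, Proposition~\ref{prop:read}(b) gives
\begin{equation}\label{eq:loaded}
U_+=e^{-\Lambda T_k}\big(\zeta+\Ot(\eta_k^2)\big)\qquad\text{at time }a_k+T .
\end{equation}
During the reading, the solution is within $\Ot(\eta_k^2)$ of the one in Proposition~\ref{prop:read}(a). So at its end $r=\Ot(\eta_k^2)$. By \eqref{eq:w} and \eqref{eq:wsolve}, the reading multiplies $w-w_*$ by $e^{\Gamma T}$, up to an error $\Ot(\eta_k^2)$.

\emph{Pulse.} For the rest of the cycle, work under the provisional bound $\norm r+\norm z\le\eta_k^{1/2}$. The estimates below improve on it, so it never fails. The growth rate of $z$ is bounded independently of $\Lambda$, by \eqref{eq:linz}. Hence $z=\Ot(\eta_k^2)$ throughout.

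On $[a_k+T,t_k]$ the schedule is $A_+$. By \eqref{eq:U} and \eqref{eq:loaded}, $U_+=\Ot(\eta_k)$ there. Each period multiplies $r^s$ by $e^{-\Lambda T}$ and adds $O(\norm r^2+\norm z)$. Since $\norm r=O(\abs{U_+}+\abs{r^s}+\norm z)$, we get $r^s=\Ot(\eta_k^2)$ and $r=\Ot(\eta_k)$. The accumulated relative error in \eqref{eq:U} is then $\Ot(\eta_k)$. This proves
\begin{equation}\label{eq:shape}
r(t)=\zeta\,r_\sharp(t-t_k)+\Ot(\eta_k^2),\qquad\kappa(t)-\kappa_*(t)=\zeta\,\kappa_\sharp(t-t_k)+\Ot(\eta_k^2)
\end{equation}
up to time $t_k$. After one more period the linearized equation for $r$ is exponentially stable, and its error term is $O(\norm r^2+\norm z)$. So \eqref{eq:shape} holds up to $a_{k+1}$.

\emph{Erasure.} The schedule equals $A_-$ for a time at least $\theta t_k/2$. By \eqref{eq:U}, this contracts $U_-$ by a factor $O(e^{-\Lambda\theta t_k/4})=O(e^{-16mt_k})$. Including the error of case (R), we get $U_-=\Ot(e^{-8mt_k})$ at time $a_{k+1}$. This is the first half of \eqref{eq:ind} for $k+1$.

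\emph{Displacement.} By \eqref{eq:w}, the deviation $\tilde w=w-w_*$ satisfies
\[
\dot{\tilde w}_j=(\kappa+\rho_j)\tilde w_j+(\kappa-\kappa_*)(w_{*j}-s_j)+\Ot(\eta_k^2)\,(1+\norm w).
\]
Gr\"onwall's inequality gives $\tilde w=\Ot(\eta_k)$ on $[a_k+T,a_{k+1}]$. Insert \eqref{eq:shape} and integrate. The tails of the integrals $b_j$ outside this interval are $\Ot(e^{-4mt_k})$. Hence
\[
Z_{k+1}=e^{\Gamma(t_{k+1}-t_k)}\big(Z_k+\Delta_\infty^2\,\zeta\,b\big)+\Ot(\eta_k^2).
\]
As $\Delta_\infty^2\zeta=H_k(Z_k)$, the unknown $\Delta_\infty$ cancels. We have recovered \eqref{eq:model} up to $\Ot(\eta_k^2)$.

\paragraph{Step 5: conclusion.} By \eqref{eq:Htaylor}, $E_{k+1}=\Psi_kE_k+\Ot(\eta_k^2)$. By \eqref{eq:nil}, only the last $m-1$ error terms contribute to $E_{k+1}$, where $E_0$ counts as the first such term. Thus $E_{k+1}=\Ot(\eta_k^2)$, with constants independent of $k$. For small $\theta$ and large $t_0$, this is at most $\eta_{k+1}^{3/2}$, and the induction is complete.

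It follows that $z\to0$ and that the prefix converges to $\xi$. Outside the readings $r\to0$, and during them $\norm r\le\eps_0/2+o(1)$. Finally,
\[
\norm{x_{m+1}+\xi}\le\norm v+\norm{R+S}\le\eps_0+o(1).
\]
This proves Theorem~\ref{thm:main}.\qed

\section{Large multiplicity protects against small scores}\label{sec:volume}

The scores in Theorem~\ref{thm:main} are bounded but large. The next result shows that near the identity they have to grow with $m$.

\begin{theorem}[Consensus at every length]\label{thm:volume}
Assume \eqref{eq:H}. Consensus holds for every $n$ and every schedule with
\begin{equation}\label{eq:small}
2\tr(\lambda I-V)+3\norm V\norm A_\infty<(m-1)\lambda .
\end{equation}
If $V=\lambda I$, it holds for every $n$ and every schedule.
\end{theorem}

\begin{proof}
By induction and Fubini's theorem, we may fix predecessors as in Lemma~\ref{lem:alt}. Let $\mathcal E$ be the closed set of positions $x_i(t_*)$ that lead to alternative (b). We must show that $\mathcal E$ is null. Its image at time $t$ lies in $\{\norm{v_i}\le C_\rho e^{-\rho t}\}$, which has measure $O(e^{-(m-1)\rho t})$ for every $\rho<\lambda/2$.

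We now bound the contraction of volume. Write $x=x_i$, $q=p_{ii}$ and $\Pp_x=I-xx^\T$. The divergence of the field of token $i$ on the sphere is $\tr(\Pp_xD_xh_i)-(d-1)\alpha_i$. Since the predecessors converge to $\xi$, differentiating the softmax gives, uniformly in $x$,
\[
D_xh_i=qV+q(1-q)\,V(x-\xi)\big((A+A^\T)x-A\xi\big)^\T+o(1).
\]
The rank-one term contributes at most $\frac32\norm V\norm A_\infty$ in absolute value. Also $\tr(\Pp_xV)\ge(d-1)\lambda-\tr(\lambda I-V)$, because $\ip x{Vx}\le\lambda$. So the divergence is at least
\[
(d-1)(\lambda q-\alpha_i)-\tr(\lambda I-V)-\tfrac32\norm V\norm A_\infty-o(1).
\]
In alternative (b), $\lambda q-\alpha_i=\dot c_i/c_i-H/c_i\ge\dot c_i/c_i$. The time integral of this quantity is at least $\log c_*$. Liouville's formula now gives
\[
\operatorname{vol}(\mathcal E)\le C\exp\Big(\big[\tr(\lambda I-V)+\tfrac32\norm V\norm A_\infty-(m-1)\rho+o(1)\big]t\Big).
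\]
Under \eqref{eq:small}, this tends to zero for $\rho$ close to $\lambda/2$.

If $V=\lambda I$, then $x\to-\xi$ uniformly in alternative (b). Hence $\Pp_xV(x-\xi)\to0$, and the rank-one term contributes $o(1)$ for any bounded schedule.
\end{proof}

Let $a_c(V)$ be the infimum of $\norm A_\infty$ over the schedules for which consensus fails at some length. Together, the two theorems give
\[
\frac{(m-1)\lambda-2\tr(\lambda I-V)}{3\norm V}\le a_c(V)<\infty\quad\text{under (C)},\qquad a_c(\lambda I)=\infty .
\]

\section{Discussion}\label{sec:discussion}

\paragraph{Scope of the results.} The model has one head, a fixed value matrix and continuous depth. The trapping schedule is not periodic and is tuned to exponential precision, and the open set it traps is very small. We claim no robustness to noise or to changes in the schedule, and no prediction about trained networks. The theorem identifies what a repeated top eigenvalue guarantees by itself: for the value matrices covered, it guarantees consensus for $m$ tokens and for no more.

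Three questions are not settled here. The first is the single-cluster conjecture for general constant scores. The second is the threshold for the remaining value matrices, such as symmetric positive definite ones. Our probes cannot observe the component of $\bar y$ along $R_*$. Rotation exposes it in case (C) and fast decay removes it in case (R), but neither is available in general. The third is the true growth of $a_c(V)$ with $m$.

\paragraph{Related work.} The closest paper is \citet{yi}. The off-axis balance behind our reference orbit, the escape directions $W$, and the constant-score forms of Lemmas~\ref{lem:alt} and~\ref{lem:few} all appear there. \citet{kpr} prove consensus for $V=I$ and constant scores, and suggest that time dependence may not affect that theorem. Time-dependent scores are treated by \citet{abella}, for identity values and, under a hemisphere condition, for symmetric values. We include the case $V=\lambda I$ of Theorem~\ref{thm:volume} for contrast and claim no priority for it. \citet{nguyen} study time-dependent parameters with a simple top eigenvalue, and exhibit a trapped trajectory when the value spectrum varies. Here the value matrix is fixed, its top eigenvalue is repeated, and a single schedule traps an open set.

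Several ingredients of the proof are classical. Exponentially small couplings can change the stability of a nonautonomous system, an effect found by \citet{perron}. The nilpotent feedback \eqref{eq:nil} is deadbeat control \citep{kalman}. Trapping an open set by ever longer passages with quadratic errors recalls the wandering domains of \citet{colli}. Step~2 of Proposition~\ref{prop:read} is a conic variant of the ridge-function argument of \citet{leshno}, and Theorem~\ref{thm:volume} is a volume argument in the spirit of \citet{rantzer}. To our knowledge, the exact polynomial reading by softmax attention and its combination with the scale-cancelling feedback \eqref{eq:P} are new.

\end{document}
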